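# Twin Lexicographic Ranking Supermartingales: A Complete Approach to Termination of Probabilistic Programs with Finite Nondeterminism

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic ranking supermartingales (LexRSMs), introduced by Agrawal, Chatterjee and Novotný, are a sound but incomplete method for proving almost-sure termination. We show that one bit of auxiliary memory makes them complete. A *twin LexRSM* is a pair of two-dimensional maps, each of which lexicographically exceeds the expected next value of one of the two. A program with finitely branching nondeterminism and arbitrary sampling distributions terminates almost surely if and only if it has a Borel twin LexRSM on an almost-sure invariant. This holds if the program has countably many inputs or keeps a copy of its input. Consequently, every such terminating program can be rewritten into three loops, each with a finite expected number of iterations. For a single map, in contrast, the dimensions form an infinite hierarchy that does not exhaust almost-sure termination.

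We also determine the power of *linear* LexRSMs. For affine programs with finite nondeterminism and integrable sampling, a linear LexRSM of dimension $d\ge2$ bounds the expectation of the $d$-th inverse Ackermann function of the termination time. An affine integer program with coin flips has a linear LexRSM after insertion of ghost code if and only if its termination time has a primitive recursive tail bound.

## 1 Introduction

*Termination of probabilistic programs.* A probabilistic program is *almost-surely (a.s.) terminating* if it halts with probability 1 however its nondeterministic choices are made. This is weaker than having finite expected termination time. The symmetric random walk separates the two properties.

*Lexicographic ranking supermartingales.* A ranking supermartingale (RSM) is a non-negative function of the configuration that loses at least 1 in expectation at each step [7, 9]. It exists only if the expected termination time is finite. Agrawal, Chatterjee and Novotný [2] replaced the function by a lexicographically ordered vector. Their LexRSMs certify some programs with infinite expected termination time, support loop-by-loop reasoning, and in the linear case can be synthesized in polynomial time. The rule is *local*: one fixed Boolean combination of linear inequalities compares the current vector with its expected successor.

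*Complete proof rules.* Majumdar and Sathiyanarayana [15] gave a complete rule for programs with discrete probabilistic choice and finite nondeterminism. They also proved the rule of [18] complete for these programs, and they note that their proofs do not cover continuous sampling. Both rules have global side conditions, which ask for bounds that hold uniformly on every sublevel set of a supermartingale. Lexicographic certificates have no such conditions, and their power is placed between that of RSMs and that of the complete rules [13].

This leaves three questions. What do LexRSMs lack? Does raising the dimension keep adding power? What can the linear LexRSMs, which tools actually synthesize, prove?

*Our contributions.* All results concern programs whose nondeterminism is finitely branching.

1. *Completeness.* Two 2-dimensional maps, between which a proof may switch, form a sound and complete local rule for a.s. termination (Theorems 3 and 6). Sampling distributions are arbitrary and no continuity is assumed. The maps are Borel, invariants are required to hold almost surely, and the program must have countably many inputs or keep a copy of its input.

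2. *Compositionality.* Under the same assumptions, every a.s. terminating program splits into an outer loop and two inner loops, each with finite expected iteration count (Theorem 9). The compositional rule of [2] is complete after this rewriting.

3. *Dimension.* For every $d$, some program has a LexRSM of dimension $d+3$ but none of dimension $d$, linear or not. Some a.s. terminating program has none at all (Theorem 10).

4. *The linear case.* In an affine program with integrable sampling, a linear LexRSM of dimension $d\geq 2$ gives $\mathbb E[\alpha_d(T)]=O(1+\|\mathbf x\|)$. Here $T$ is the termination time, $\mathbf x$ is the input, and $\alpha_2=\log^*,\alpha_3,\dots$ are the inverse Ackermann functions (Theorem 11). For integer programs, linear LexRSMs with ghost code and possibly non-inductive linear invariants capture exactly the primitive recursive tail bounds (Corollary 13).

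## 2 Preliminaries

### 2.1 Probabilistic Programs

We represent a program by its probabilistic control flow graph, as in [2]. A *configuration* $s=(\ell,\mathbf x)$ consists of one of finitely many locations and a vector of real variable values. The terminal location is absorbing. Every other location is of one of four kinds.

- *Deterministic:* the successor is a Borel function of the configuration. This covers assignments and tests.
- *Nondeterministic branching:* a scheduler picks one of finitely many successor locations.
- *Probabilistic branching:* the successor location is drawn with fixed positive probabilities.
- *Sampling:* one variable is overwritten by a draw from a fixed Borel distribution on $\mathbb R$.

By convention, each sampling statement is followed by a **skip**. The location after it thus has no other predecessor. Unlike [2], we exclude nondeterministic assignments with infinite range. Section 4 explains why a restriction is needed.

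A program has a Borel set of initial configurations. It *keeps its input* if the initial configuration is stored in variables that are never written. It is *affine* if its assignments are affine, its tests are Boolean combinations of linear inequalities, and its sampling distributions are integrable. An *integer program* is an affine program with integer coefficients and inputs, rational branching probabilities, and no sampling.

### 2.2 Termination and Pre-Expectation

A *move* at $s$ is one of the scheduler's choices. Outside nondeterministic branching there is exactly one move. A measurable scheduler and an initial configuration determine random sequences of configurations $C_0,C_1,\dots$ and moves $\tau_0,\tau_1,\dots$. Let $\mathcal F_t$ be generated by $C_0,\tau_0,\dots,C_t,\tau_t$, and let $T$ be the first time at the terminal location. The program is *a.s. terminating* if $\mathbb P(T<\infty)=1$ for all schedulers and initial configurations.

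An *invariant* is a Borel set that almost surely contains every $C_t$, for all schedulers and initial configurations. Every invariant in the sense of [2] qualifies.

We write $P_\tau f(s)$ for the expected value of $f$ after move $\tau$ at $s$, and $\mathrm{pre}\,f(s)=\max_\tau P_\tau f(s)$. At sampling locations we integrate $f$. For affine $f$ this agrees with evaluation at the mean, which is used in [2].

On non-negative Borel functions, $\mathrm{pre}$ is monotone and countably subadditive, and it preserves Borel measurability. By Jensen's inequality, $\mathrm{pre}(\varphi\circ f)\le\varphi(\mathrm{pre}\,f)$ for concave non-decreasing $\varphi$.

## 3 Twin Lexicographic Supermartingales

For $d$-dimensional vectors, write $\mathbf u\prec\mathbf v$ if there is an index $j$ with
$$\mathbf u[j]\le\mathbf v[j]-1\quad\text{and}\quad \mathbf u[i]\le\mathbf v[i]\ \text{ for all } i<j .$$
Entries of $\mathbf u$ may be $+\infty$. We start with a quantitative form of the soundness theorem of [2].

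**Lemma 1.** *Let $(\mathbf X_t)$ be an adapted process in $[0,\infty)^d$ and $T$ a stopping time, with $\mathbb E[\mathbf X_{t+1}\mid\mathcal F_t]\prec\mathbf X_t$ a.s. on $\{T>t\}$. Call the least witnessing index the level of step $t$, and give level $0$ to the steps $t\ge T$. Let $N_{t,j}$ count the steps of level $j$ from time $t$ until the first step of level below $j$. Then $\mathbb E[N_{t,j}\mid\mathcal F_t]\le\mathbf X_t[j]$ for $1\le j\le d$, and $T<\infty$ a.s.*

*Proof.* Let $\rho\ge t$ be the first step of level below $j$. For $n\ge t$, add to $\mathbf X_{n\wedge\rho}[j]$ the number of steps of level $j$ in $[t,n\wedge\rho)$. The resulting non-negative process does not increase in conditional expectation. The bound follows by monotone convergence, so all $N_{t,j}$ are a.s. finite. If $T=\infty$ and $j$ is the least level occurring infinitely often, then $N_{t,j}=\infty$ for some $t$. ∎

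A *map on an invariant* $I$ is a Borel function from configurations to $\mathbb R^d$ that is non-negative on $I$ and whose one-step expectations exist. It is *linear* if it is affine at each location.

**Definition 2.** A map $\eta$ on $I$ is a *LexRSM map* [2] if $P_\tau\eta(s)\prec\eta(s)$ for every non-terminal $s\in I$ and every move $\tau$ at $s$. A *twin LexRSM* is a pair $\eta^0,\eta^1$ of 2-dimensional maps on $I$ such that, for all these $s$ and $\tau$,
$$\bigwedge_{b\in\{0,1\}}\ \bigvee_{b'\in\{0,1\}}\ P_\tau\eta^{b'}(s)\prec\eta^{b}(s). \tag{1}$$

Condition (1) is a fixed quantifier-free formula of linear arithmetic in four numbers and their four expected successors.

**Theorem 3.** *A program with a twin LexRSM is a.s. terminating.*

*Proof.* Put $b_0=0$. For $t<T$, let $b_{t+1}$ be the least $b'$ that (1) provides for $b_t$, $C_t$ and $\tau_t$. Keep the bit constant after termination. Since $b_{t+1}$ is $\mathcal F_t$-measurable, the process $\mathbf X_t=\eta^{b_t}(C_t)$ satisfies
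$$\mathbb E[\mathbf X_{t+1}\mid\mathcal F_t]=P_{\tau_t}\eta^{b_{t+1}}(C_t)\prec\mathbf X_t\quad\text{on }\{T>t\}.$$
Apply Lemma 1. ∎

The second map is useful because two concave functions can overtake each other infinitely often.

**Lemma 4.** *Let $K\ge1$ and $\lambda\ge4K+1$. For $b\in\{0,1\}$ and $v\ge0$ put*
$$\varphi_b(v)=2b+4\sum_{k\ge0,\ k\equiv b\ (\mathrm{mod}\ 2)}\min(1,v/\lambda^k).$$
*Both functions are finite, concave and non-decreasing. If $k\equiv b\pmod 2$ and $\lambda^k\le v\le K\lambda^k$, then $\varphi_{1-b}(v)\le\varphi_b(v)-1$.*

*Proof.* Each term is concave and non-decreasing, and the series converges geometrically. For the last claim, the minima with index at most $k$ equal 1. Together with the constant term, they contribute $2k+4$ to $\varphi_b$ and $2k+2$ to $\varphi_{1-b}$, for either parity of $k$. The remaining terms contribute at most $4K/(\lambda-1)\le1$. ∎

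**Example 5.** Consider the symmetric walk $x:=x\pm1$ stopped at $0$, with one iteration regarded as one step. Take $K=1$ and $\lambda=5$. For $x\ge1$, let $h_b(x)$ be the least power $5^k\ge x$ with $k\equiv b\pmod 2$. Put
$$\eta^b(x)=\bigl(\varphi_b(x),\ h_b(x)^2-x^2\bigr),\qquad \eta^b(0)=(\varphi_b(0),0).$$
By concavity, the first components do not increase in expectation. If $x<h_b(x)$, then $h_b$ does not increase in the next step, so the second component of $\eta^b$ drops by at least 1 in expectation. If $x=h_b(x)$, then switching to the other map lowers the first component by at least 1.

## 4 Completeness for Probabilistic Programs

**Theorem 6.** *Let a program as in Section 2 have countably many initial configurations, or keep its input. Then it is a.s. terminating if and only if it has a twin LexRSM on some invariant.*

One direction is Theorem 3. For the other, assume a.s. termination. We first treat countably many initial configurations $s_1,s_2,\dots$.

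The proof follows Example 5. We find a supermartingale $V$ to play the role of $x$. Sampling can make $V$ jump over the intervals of Lemma 4, so we then construct a function that pays for such jumps.

Let $S_0$ be the indicator of the non-terminal configurations, and let $S_{n+1}=\mathrm{pre}\,S_n$. By backward induction, $S_n(s)$ is the maximal probability of $T>n$ from $s$. The sequence is non-increasing in $n$. The next lemma adapts a summation argument of [19, 15].

**Lemma 7.** *There are a Borel function $V$ with values in $[1,\infty]$ and integers $n_1\le n_2\le\cdots$ such that:*

1. *$\mathrm{pre}\,V\le V$, and $V$ is finite at all initial configurations;*
2. *if $v$ is an integer and $V(s)\le v$, then $S_{n_{2v}}(s)\le1/2$.*

*Proof.* Let $S_\infty=\lim_nS_n$. There are finitely many moves, so dominated convergence gives $\mathrm{pre}\,S_\infty=S_\infty$. Consider the Borel scheduler that always takes the first move maximizing $P_\tau S_\infty$. Under it $S_\infty(C_t)$ is a martingale. Starting from $s_l$ we get
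$$S_\infty(s_l)=\mathbb E[S_\infty(C_t)]\le\mathbb P(T>t)\to0 .$$
We can therefore choose non-decreasing $n_i$ with $S_{n_i}(s_l)\le2^{-i}$ for all $l\le i$. Put $V=1+\sum_{i\ge1}S_{n_i}$.

Claim 1 follows from this choice, subadditivity, and $\mathrm{pre}\,S_n\le S_n$. For claim 2, note that $2v\,S_{n_{2v}}(s)\le\sum_{i\le2v}S_{n_i}(s)\le v$. ∎

Put $I=\{V<\infty\}$. Since $\mathrm{pre}\,V\le V$, every move from $I$ stays in $I$ almost surely. Thus $I$ is an invariant, and we may set all maps below to $0$ outside it.

Fix $K\ge4$ such that every branching probability is at least $1/K$.

**Lemma 8.** *There is a Borel set $J$ with the following properties, for every non-terminal $s\in I$.*

1. *A successor $s'$ of $s$ lies in $J$ if and only if $V(s')>K\cdot\mathrm{pre}\,V(s)$.*
2. *The function $W=\ln V+1_J$ satisfies $\mathrm{pre}\,W(s)\le W(s)-1_J(s)$.*

*Proof.* Let $J$ consist of the configurations $(\ell',\mathbf x)$ such that $\ell'$ follows a sampling location $\ell$ and $V(\ell',\mathbf x)>K\cdot\mathrm{pre}\,V(\ell,\mathbf x)$. The value $\mathrm{pre}\,V(\ell,\mathbf x)$ does not depend on the sampled variable. This gives claim 1 for sampling steps. Any other step ends outside $J$ by the **skip** convention, and satisfies $V(s')\le K\cdot\mathrm{pre}\,V(s)$ by the choice of $K$.

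For claim 2 we use the inequality
$$\ln y+1_{\{y>K\}}\le y-1\qquad(y>0),$$
which holds because $y-1-\ln y$ is non-negative, and exceeds 1 for $y\ge4$. Let $v=\mathrm{pre}\,V(s)$ and take $y=V(s')/v$. By claim 1,
$$W(s')\le\ln v+V(s')/v-1.$$
Taking expectations gives $\mathrm{pre}\,W(s)\le\ln v\le\ln V(s)=W(s)-1_J(s)$. ∎

*Proof of Theorem 6.* Fix an integer $\lambda\ge4K+1$ and take $\varphi_0,\varphi_1$ from Lemma 4. Put
$$m_k=n_{2\lambda^k},\qquad H_k=2\sum_{0\le n<m_k}S_n .$$
The functions $H_k$ are bounded and non-decreasing in $k$. If $s$ is non-terminal and $V(s)\le\lambda^k$, then subadditivity and Lemma 7 give
$$\mathrm{pre}\,H_k(s)\le H_k(s)-2\bigl(S_0(s)-S_{m_k}(s)\bigr)\le H_k(s)-1. \tag{2}$$

For $s\in I$, let $k_b(s)$ be the least $k\ge0$ with $k\equiv b\pmod 2$ and $V(s)\le K\lambda^k$. Define $\eta^b=(V_b,U_b)$ by
$$V_b=\varphi_b\circ V+W,\qquad U_b(s)=\begin{cases}0&\text{if }s\in J,\\ H_{k_b(s)}(s)&\text{otherwise.}\end{cases}$$
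These functions are Borel, finite and non-negative. By Jensen's inequality and Lemmas 7 and 8, at non-terminal configurations of $I$ we have
$$\mathrm{pre}\,V_b\le V_b-1_J\qquad(b=0,1). \tag{3}$$

Fix a non-terminal $s\in I$ and a bit $b$, and write $k=k_b(s)$. We verify (1) in three cases.

*Case 1: $s\in J$.* By (3), $\mathrm{pre}\,V_b(s)\le V_b(s)-1$. Take $b'=b$.

*Case 2: $s\notin J$ and $V(s)\ge\lambda^k$.* Then $\lambda^k\le V(s)\le K\lambda^k$. By (3) and Lemma 4,
$$\mathrm{pre}\,V_{1-b}(s)\le V_{1-b}(s)\le V_b(s)-1.$$
Take $b'=1-b$.

*Case 3: $s\notin J$ and $V(s)<\lambda^k$.* Let $s'$ be a successor of $s$. If $s'\in J$, then $U_b(s')=0$. Otherwise $V(s')\le KV(s)\le K\lambda^k$ by Lemma 8, so $k_b(s')\le k$. In both cases $U_b(s')\le H_k(s')$. By (2),
$$\mathrm{pre}\,U_b(s)\le H_k(s)-1=U_b(s)-1.$$
Also $\mathrm{pre}\,V_b(s)\le V_b(s)$ by (3). Take $b'=b$.

This proves the theorem for countably many initial configurations.

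Now suppose that the program keeps its input. Consider only configurations $s$ whose stored input $\iota(s)$ is an initial configuration. Let $n_i(s)$ be the least $n$ with $S_n(\iota(s))\le2^{-i}$. It exists by the proof of Lemma 7. It is Borel in $s$, non-decreasing in $i$, and unchanged by every step. Hence the functions defined above remain Borel, and each one-step inequality holds with the same proof. ∎

**Remark.** Neither the dimension nor the number of maps can be lowered. With 1-dimensional maps, Lemma 1 gives $\mathbb E[T]<\infty$. A single map fails in every dimension by Theorem 10.

Some restriction on nondeterminism is also needed. Suppose that a non-probabilistic program has finitely many $d$-dimensional maps satisfying the analogue of (1). The lexicographic minimum of the vectors $\lfloor\eta^b(s)\rfloor\in\mathbb N_0^d$ then decreases at each step, so every reachable configuration has ordinal height below $\omega^d$. With unbounded choice, terminating programs exceed these heights [4].

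## 5 Compositionality of Almost-Sure Termination

The bit in a twin LexRSM can be absorbed into the control flow. Regard the location of a program $\mathcal P$ as a variable, and let **step** be the loop-free statement that performs one step of $\mathcal P$. For Borel sets $Q_0,Q_1$ of non-terminal configurations, the *split program* is

```
while not terminated do
    step;
    while Q0 do step od;
    while Q1 do step od
od
```

It performs the same steps as $\mathcal P$, whatever the two sets are.

**Theorem 9.** *Under the assumptions of Theorem 6, $\mathcal P$ is a.s. terminating if and only if there are $Q_0,Q_1$ and an invariant $I$ with the following property. For each of the three loops and each starting configuration in $I$, the supremum over schedulers of the expected number of iterations is finite.*

*Proof.* If the property holds, then almost surely each execution of each loop has finitely many iterations. Hence $\mathcal P$ terminates a.s.

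Conversely, take the construction of Section 4, and let $Q_b$ be the set of configurations in Case 3 for the bit $b$. On $Q_b$ we have $\mathrm{pre}\,U_b\le U_b-1$. By Lemma 1, the inner loop with guard $Q_b$, started in $s\in I$, has at most $U_b(s)$ iterations in expectation.

For the outer loop, start with $b_0=0$ and update the bit as the three cases prescribe. Call a step *special* if it falls under Case 1 or 2. Special steps have level 1, so their expected number is at most $V_0(s)$.

Consider an outer iteration that starts at time $t$ and is followed by another at time $t'$, with time measured in steps of $\mathcal P$. Its first inner loop exits at a time $u\in(t,t']$ with $C_u\notin Q_0$. Its second exits with $C_{t'}\notin Q_1$. If no step in $[u,t']$ were special, the bit would have a constant value $b$ there, and $C_u,\dots,C_{t'}$ would all lie in $Q_b$. This is impossible for both values of $b$.

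The intervals $(t,t']$ are disjoint. The expected number of outer iterations is therefore at most $1+V_0(s)$. ∎

The compositional rule of [2] asks, for each loop, for a non-negative map that decreases in expectation at the loop's own steps and does not increase inside its sub-loops. The maximal expected number of remaining own steps is such a map wherever it is finite. By Theorem 9, this rule is complete for split programs, with invariants read almost surely.

## 6 The Dimension of a Single LexRSM

A terminating deterministic program always has a 1-dimensional ranking function. For LexRSMs no bound on the dimension is possible, even without nondeterminism.

**Theorem 10.** *Among integer programs with one initial configuration and no nondeterminism:*

1. *for every $d\ge1$, some program has a $(d+3)$-dimensional LexRSM map but no $d$-dimensional one;*
2. *some a.s. terminating program has no LexRSM map.*

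*The maps are not required to be linear.*

*Proof.* Write $\exp_0(k)=k$ and $\exp_{j+1}(k)=2^{\exp_j(k)}$.

*The programs.* Let $F$ be a computable, strictly increasing sequence of powers of two with $F(0)=1$. Define weights $c_0,c_1,\dots$ as follows. Start with $c_0=1$. For $k=1,2,\dots$, *stage* $k$ lists in increasing order the powers of two strictly between $F(k-1)$ and $F(k)$, followed by a *plateau* of $L_k=2^kF(k)$ copies of $F(k)$. Put $w_n=c_{n-1}+c_n$, so that $c_n/w_n\in\{1/2,2/3\}$. Starting from $n=1$ and $i=0$, run

```
while n >= 1 do
    while prob(1/2) do i := i+1 od;
    i := 0;
    if prob(c_n / w_n) then n := n+1 else n := n-1 fi
od
```

A counter-machine subroutine decides which of the two probabilities applies and then clears its variables. So this is an integer program, and the configuration at the start of an outer iteration is determined by the *site* $n$.

Site $n$ belongs to the stage of $c_n$. Stage $k$ has at most $2L_k$ sites, and they satisfy $F(k-1)\le w_n\le2F(k)$. Let $q_k$ be the first site after stage $k$, and let $r(n)=\sum_{l<n}1/c_l$. Then
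$$r(q_k)\le2^{k+1},\qquad r(q_{k+1})-r(q_k)\ge2^{k+1}.$$
Since $r$ is unbounded, the walk is recurrent and the program terminates a.s. We use the standard formula for the expected number of visits to $n$, from $m$, before leaving the interval $(a,a')$ [14, Chapter 2]:
$$G(m,n)=w_n\,\frac{\bigl(r(\min(m,n))-r(a)\bigr)\bigl(r(a')-r(\max(m,n))\bigr)}{r(a')-r(a)} . \tag{4}$$

*Lower bound.* Assume that $F(k)\ge\exp_{d+1}(k)$ for large $k$ and that $\eta$ is a $d$-dimensional LexRSM map. Let $\kappa_j(n)$ be the probability that an outer iteration from site $n$ contains a step of level at most $j$. Thus $\kappa_0=0$ and $\kappa_d=1$. Put $M_j(k)=\sum_{1\le n<q_k}w_n\kappa_j(n)$. We show by induction that
$$M_j(k)\le\exp_j(O(k))\qquad(0\le j\le d). \tag{5}$$
For $n$ in stage $k$ we have $\kappa_j(n)\le M_j(k)/F(k-1)$. So (5) implies $\kappa_j(n)\to0$, which for $j=d$ is a contradiction.

The case $j=0$ is trivial. Assume (5) for some $j<d$. Choose $a$ with $\kappa_j(n)\le1/6$ for all $n>a$, and start the program at site $m=a+1$. An iteration from $n>a$ moves in a given direction with some probability $p\ge1/3$. It does so without a step of level at most $j$ with probability at least $p-\kappa_j(n)\ge pe^{-6\kappa_j(n)}$.

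Let $G'(n)$ be the expected number of iterations that start at $n$ before any step of level at most $j$ has been taken. Fix $k$ and $m\le n<q_k$, and use (4) with $a'=q_{k+1}$. The paths from $m$ to $n$ inside $(a,a')$ have total weight $G(m,n)\ge w_n/(2c_a)$. After normalizing these weights, the mean number of visits of a path to a site $l$ is
$$\frac{G(m,l)\,G(l,n)}{G(m,n)}\le G(l,l)\le2^{k+2}w_l .$$
The first inequality holds because $G(m,l)/G(l,l)$ is the probability of hitting $l$. Jensen's inequality now gives
$$G'(n)\ge\frac{w_n}{2c_a}\,e^{-24\cdot2^kM_j(k+1)} .$$

The sum $\sum_nG'(n)\kappa_{j+1}(n)$ is the expected number of the counted iterations that contain a step of level at most $j+1$. All but at most one of them contribute to $N_{0,j+1}$, so the sum is finite by Lemma 1. Hence
$$M_{j+1}(k)=O\bigl(e^{24\cdot2^kM_j(k+1)}\bigr),$$
which proves (5) for $j+1$.

The choice $F(k)=\exp_k(1)$ meets our assumption for every $d$. This proves claim 2.

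*Upper bound.* Take $F(k)=\exp_{d+1}(k)$ for $k\ge1$. We assign a level in $\{1,\dots,d+3\}$ to each non-terminal configuration. Let $e_j(s)$ be the expected number of steps of level $j$ from $s$ before the first step of lower level. If $s$ has level $l\ge j$, then $e_j(s)=1_{\{l=j\}}+\mathrm{pre}\,e_j(s)$. So $(e_1,\dots,e_{d+3})$ is a LexRSM map once it is finite on all reachable configurations. An iteration has finite expected length, so it suffices to check finiteness at the start of an iteration, at an arbitrary site $m$.

Put $R_1(k)=2^{k/2}$ and $R_{j+1}(k)=2^{R_j(k-1)^{1/3}}$. By induction $R_j(k)\ge\exp_j(\Omega(k))$, so $R_{d+2}(k)\ge L_k^2$ for large $k$. Let
$$i_j(k)=\max\bigl(0,\lceil\log_2(L_k^2/R_j(k))\rceil\bigr).$$
At the head of the inner loop, with $n$ in stage $k$, the level is the least $j\le d+2$ with $i=i_j(k)$, if there is one. All other non-terminal configurations have level $d+3$.

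Take $a=0$ and let $a'\to\infty$ in (4). The expected number of iterations in stage $k$ is then at most $4L_k^2\min(2^{-k}r(m),2)$. Each of them reaches $i=i_j(k)$ with probability $\kappa=2^{-i_j(k)}\le R_j(k)/L_k^2$. So, for $j\le d+2$, the expected number of steps of level $j$ in stage $k$ is at most
$$4R_j(k)\min(2^{-k}r(m),2). \tag{6}$$
For $j=1$ this is summable, so $e_1$ is finite.

To cross the plateau of stage $k$, the walk must move $L_k/2$ sites from its midpoint by fair steps. Stop the walk when it has moved this far in either direction. Since $(1-\kappa)\cosh\sqrt\kappa\le1$, the quantity $\cosh(\sqrt\kappa\cdot\text{displacement})$, set to zero at the first step of level at most $j$, is a supermartingale along the iterations. The probability of crossing without such a step is $0$ if $\kappa=1$. Otherwise $\kappa\ge R_j(k)/(2L_k^2)$, and the probability is at most
$$1/\cosh(\sqrt\kappa\,L_k/2)\le2e^{-\sqrt{R_j(k)}/3}.$$
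Combine this with (6). For $j\le d+1$ and large $k$, stage $k$ contributes at most $16R_{j+1}(k)\,e^{-\sqrt{R_j(k-1)}/3}$ to $e_{j+1}$. These bounds are summable.

Finally, every iteration at a sufficiently large site contains a step of level at most $d+2$. Until the first such step the run is confined to finitely many sites, where it spends finite expected time by (4). So $e_{d+3}$ is finite. ∎

## 7 Linear LexRSMs and Bounds on Termination Time

The runtime bounds of [2] need an additional bound on the expected increase of the components. We show what a linear LexRSM implies without it.

Write $g^{(m)}$ for the $m$-fold iterate of $g$. Let
$$A_0(n)=2n,\qquad A_{k+1}(n)=A_k^{(n)}(1),\qquad \alpha_k(t)=\min\{n\ge0: A_k(n)\ge t\}.$$
Thus $A_1(n)=2^n$ and $\alpha_2=\log^*$. For $k\ge1$ the function $A_k$ is increasing, $A_k\ge A_1$, and
$$A_k^{(m)}(n)\le A_{k+1}(m+n). \tag{7}$$
Every elementary function is bounded by an iterate of $A_1$, and every primitive recursive function by an iterate of some $A_k$ [20]. We use the $\ell_1$ norm.

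**Theorem 11.** *Let an affine program as in Section 2 have a linear LexRSM map of dimension $d\ge2$. There is a constant $C$ such that $\mathbb E[\alpha_d(T)]\le C(1+\|\mathbf x\|)$ for every initial valuation $\mathbf x$ and every scheduler.*

*Proof.* One step multiplies the expectation of $1+\|\mathbf x_t\|$ by at most a constant $c\geq 1$. By linearity of the map and Lemma 1, $\mathbb E[N_{t,j}]=O(c^t(1+\|\mathbf x\|))$. Fix an integer $\beta\ge2c$ and put
$$z=\Bigl\lceil\,\sum_{t\ge0}\sum_{j=1}^d\beta^{-t}N_{t,j}\Bigr\rceil .$$
Then $\mathbb E[z]=O(1+\|\mathbf x\|)$. On almost every run, $z$ is finite, $N_{0,1}\le z$, and $N_{t,j}\le\beta^{t+z}$ for all $t,j$. Fix such a run.

Let $\rho_j(t)$ be the first step at or after $t$ with level below $j$. Define increasing functions by $B_{d+1}(u)=u+1$ and $B_j(u)=B_{j+1}^{(\beta^u+1)}(u)$. We claim that
$$\rho_j(t)+1+z\le B_j(t+z).$$
For $j=d+1$ this is an equality. In general, $\rho_j(t)+1$ is obtained from $t$ by applying $t'\mapsto\rho_{j+1}(t')+1$ exactly $N_{t,j}+1$ times, which gives the induction step. Since $T=\rho_1(0)$, the same observation yields $T\le B_2^{(z+1)}(z)$.

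Next, for $2\le j\le d$, the function $B_j$ is bounded by a fixed iterate of $A_{d-j+1}$. This is clear for $B_d(u)=u+\beta^u+1$. If $B_j\le A_k^{(e)}$, then (7) gives
$$B_{j-1}(u)\le A_{k+1}\bigl(e(\beta^u+1)+u\bigr),$$
and the argument on the right is bounded by a fixed iterate of $A_1\le A_{k+1}$.

So for some constant $e$ we have $T\le A_{d-1}^{(e(z+1))}(z)\le A_d(e(z+1)+z)$. Thus $\alpha_d(T)\le(e+1)(z+1)$, and we take expectations. ∎

For a converse, call $g$ a *modulus* of an integer program if
$$\mathbb P\bigl(T>g(\|\mathbf x\|+k)\bigr)\le2^{-k}$$
for all inputs $\mathbf x$, all $k\ge0$ and all schedulers. A *ghost extension* is an affine program obtained by inserting terminating deterministic code between the steps of the program. The inserted code writes only to fresh variables, which start at zero.

**Theorem 12.** *Let $d\ge2$. If an integer program has an iterate of $A_{d-1}$ as a modulus, then some ghost extension has a $d$-dimensional linear LexRSM map on an invariant given by linear inequalities at each location.*

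*Proof.* The extension runs in phases. A ghost variable $n$ holds the number of program steps left in the phase. Another, $u$, holds $S_n(s)$ for the current configuration $s$ of the original program.

*Length of a phase.* Let $D$ be a common denominator of the branching probabilities. For each successor $s'$ of $s$ we have $S_n(s')\le D\,S_{n+1}(s)\le D\,S_n(s)$. If $s$ is reached from $s_0$ in $t$ steps, then $S_n(s)\le D^tS_n(s_0)$. Put $z=1+\|\mathbf x\|+t$, where $\mathbf x$ is the input. The modulus with $k=Dt+1$ yields a constant $c_1\ge1$ such that
$$n=A_{d-1}^{(c_1)}(z)\quad\text{implies}\quad S_n(s)\le1/2. \tag{8}$$

*The code.* Let `Ack_0` be `y := 2y`, and let `Ack_k` be

```
i_k := y; y := 1;
while i_k >= 1 do i_k := i_k - 1; Ack_(k-1) od
```

This replaces $y$ by $A_k(y)$. A loop-free prologue sets $u=1$ and $z=1+\|\mathbf x\|$, leaving $n=0$. Each step of the program from a non-terminal $s$ becomes

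```
1  if n <= 0 then
2     y := z; Ack_(d-1) (c1 times); n := y;
3     Ack_(d-1) (c2 times); f := y;
4     u_1 := S_n(s); u := u_1
   fi;
5  u_l := S_(n-1)(s_l) for each successor s_l of s;
6  n := n-1; z := z+1;
7  the original step, leading to some s_l;
8  u := u_l
```

A deterministic step has only the successor $s_1$. To compute $S_n(s)$, a counter machine unfolds the recursion for the integer $D^nS_n(s)$, and the result is multiplied $n$ times by $1/D$.

Call a step *ordinary* unless it belongs to the prologue or to lines 2–3, or enters line 2. Consider a phase of length $n$, and note that $n\ge z$ at its start. During the phase, the values of the original variables are at most exponential in $n$. Hence the number of ordinary steps in the phase is elementary in $n$. Choose $c_2$ so that $A_{d-1}^{(c_2)}(n)$ exceeds this number, and insert `f := f-1` after every ordinary step.

*The invariant.* The following linear conditions hold on all runs.

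- The variables $n,u,u_l,f,i_k$ are non-negative.
- At line 1, $n+u\ge1$, since $S_0(s)=1$.
- Before the last assignment of line 4, $u_1\le1/2$, by (8).
- At line 7, $\sum_lp_lu_l\le u$ if the step is a branching with probabilities $p_l$. Otherwise $u_l\le u$ for each successor $s_l$.

*The first component.* Let $M$ be a sufficiently large constant. The component is $2Mu$ at lines 1 and 5–7 and at termination. It is $2Mu_l$ between lines 7 and 8, and $M$ during line 4. In the prologue it takes decreasing integer values above $2M$. In lines 2–3 it takes integer values strictly between $M$ and $2M$, which are constant within each outermost loop and decrease at all other steps.

By the invariant, this component never increases in expectation. It ranks the prologue, the entry into line 2, and the steps of lines 2–3 outside loops.

*The other components.* Before an ordinary step, component $d$ is $2f+1$. Before the following decrement it is $2f$. Components $2,\dots,d-1$ are zero at these locations, and the terminal location is treated like the start of an ordinary step. So component $d$ ranks all ordinary steps and decrements.

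In lines 2–3, component $d-k+1$ serves the loop of `Ack_k` and is zero outside it. It equals $Mi_k+1$ at the loop head and $Mi_k$ before `i_k := i_k - 1`. Afterwards it equals $Mi_k$ plus a constant in $[2,M-1]$. These constants decrease along the body and stay fixed within the sub-loop. The component ranks the steps of this loop outside its sub-loop, while the components to its left do not increase. In the prologue, components $2,\dots,d$ are zero.

Every step is now ranked, and all components are non-negative on the invariant. ∎

**Corollary 13.** *An integer program has a ghost extension with a linear LexRSM map on a linear invariant if and only if it has a primitive recursive modulus. If it has an elementary modulus, dimension 2 suffices.*

*Proof.* Theorem 12 gives the "if" direction and the last claim. Conversely, we may assume $d\ge2$ by appending a zero component. An extension takes at least as many steps as the program. By Theorem 11 and Markov's inequality, $g(m)=A_d(\lceil C\rceil(1+m)2^m)$ is a modulus. ∎

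For example, the symmetric walks on $\mathbb Z$ and $\mathbb Z^2$, stopped at the origin, have elementary moduli. Both therefore have 2-dimensional linear LexRSMs after ghost code is added.

The invariant in Theorem 12 need not be inductive. Establishing it is a safety problem without probabilities. Once it is given, the synthesis algorithm of [2] finds a linear LexRSM, since each transition above is ranked by a fixed component.

## 8 Related Work

*Lexicographic certificates.* LexRSMs, their soundness, their synthesis and the compositional rule are due to [2]. Later work weakens the non-negativity requirement [8, 21]. Kura and Unno [13] compare certificates for $\omega$-regular properties. They separate lexicographic certificates from complete ones whose values are probability distributions. Incompleteness in Theorem 10 is thus expected. To our knowledge, the unboundedness of the dimension is new.

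*Complete rules.* The closest earlier result is [15], which builds on the recurrence criterion of Mertens, Samuel-Cahn and Zamir [19]. Lemma 7 uses their idea of summing bounded supermartingales along a sparse sequence. Its first step is a version of the unrolling lemma of [15]. What is new is the removal of all side conditions by a second map, together with the treatment of jumps in Lemma 8.

Continuous systems are treated in [16] under continuity assumptions, and [1] extends complete rules to $\omega$-regular properties of countable Markov chains. The completeness in [15] is relative to arithmetic. Ours is semantic, and we do not study assertion languages.

*Families of functions.* Switching between potential functions when one falls below another by a fixed gap is known in hybrid control [17]. Comparing sets of ranks, as (1) does, resembles the min ordering in size-change termination [5]. Graph-indexed families of Lyapunov functions appear in [3], and families of supermartingales for switching systems in [22]. The rewriting in Section 5 is an instance of control-flow refinement [11].

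*Other approaches.* The deterministic part of Theorem 11 is a length bound for controlled lexicographic descent, in the style of [10]. The procedures `Ack_k` are the loop programs of [20]. Carrying a failure probability as a ghost resource, as in Theorem 12, resembles error credits [6]. Antitone ranking functions [12] are another way to pass from finite expected time to a.s. termination.

## 9 Conclusion and Future Work

For programs with finite nondeterminism that have countably many inputs or keep their input, the LexRSM rule becomes complete when a second 2-dimensional map is allowed. Raising the dimension of a single map never achieves this. For integer programs, linear maps with ghost code reach exactly the primitive recursive tail bounds.

Two questions remain. First, we do not know whether one Borel twin LexRSM always covers uncountably many inputs when the program overwrites them. Second, the functions $\varphi_0,\varphi_1$ depend on the program only through the constant $K$. Using them as fixed building blocks in templates may give a practical synthesis method for twin LexRSMs.

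## References

[1] A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134, 2026.

[2] S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL 2018. arXiv:1709.04037.

[3] A. A. Ahmadi, R. Jungers, P. Parrilo, M. Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. SIAM J. Control Optim., 2014.

[4] K. Apt, G. Plotkin. Countable nondeterminism and random assignment. J. ACM, 1986.

[5] A. Ben-Amram, M. Codish. A SAT-based approach to size change termination with global ranking functions. TACAS 2008.

[6] A. Aguirre et al. Error credits: resourceful reasoning about error bounds for higher-order probabilistic programs. ICFP 2024.

[7] A. Chakarov, S. Sankaranarayanan. Probabilistic program analysis with martingales. CAV 2013.

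[8] K. Chatterjee, E. K. Goharshady, P. Novotný, J. Zárevúcky, Đ. Žikelić. On lexicographic proof rules for probabilistic termination. FM 2021.

[9] L. M. Ferrer Fioriti, H. Hermanns. Probabilistic termination: soundness, completeness, and compositionality. POPL 2015.

[10] D. Figueira, S. Figueira, S. Schmitz, P. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011.

[11] S. Gulwani, S. Jain, E. Koskinen. Control-flow refinement and progress invariants for bound analysis. PLDI 2009.

[12] A. Kenyon-Roberts, C.-H. L. Ong. Supermartingales, ranking functions and probabilistic lambda calculus. LICS 2021.

[13] S. Kura, H. Unno. A hierarchy of supermartingales for ω-regular verification. PLDI 2026. arXiv:2512.00270.

[14] R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[15] R. Majumdar, V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. POPL 2025. arXiv:2404.19724.

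[16] R. Majumdar, V. R. Sathiyanarayana, S. Soudjani. Necessary and sufficient certificates for almost sure reachability. IEEE Control Systems Letters, 2024.

[17] C. Mayhew, A. Teel. Synergistic potential functions for hybrid control of rigid-body attitude. ACC 2011.

[18] A. McIver, C. Morgan, B. L. Kaminski, J.-P. Katoen. A new proof rule for almost-sure termination. POPL 2018.

[19] J.-F. Mertens, E. Samuel-Cahn, S. Zamir. Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities. J. Appl. Probab., 1978.

[20] A. Meyer, D. Ritchie. The complexity of loop programs. ACM National Conference, 1967.

[21] T. Takisaka, L. Zhang, C. Wang, J. Liu. Lexicographic ranking supermartingales with lazy lower bounds. CAV 2024.

[22] Path-complete supermartingale certificates. arXiv:2612.19033, 2026.
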